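# A SHORT PROOF OF A CORRECTED NECESSARY CONDITION FOR NONSMOOTH QUASI-LINEAR ELLIPTIC CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gong and Fei stated an adjoint inclusion for the optimal control of quasi-linear elliptic equations with locally Lipschitz coefficients. We show by a plane example that it is false in that generality. Under a mild extra hypothesis, satisfied whenever the coefficients have one-sided derivatives outside a countable set, we prove it from one energy estimate and one separation argument. Without the extra hypothesis, we prove the adjoint equation with a symmetric coefficient matrix in place of a diagonal one.

**KEY WORDS AND PHRASES:** Nonsmooth control system, Adjoint inclusion, Generalized gradient, Homogenization.

**AMS SUBJECT CLASSIFICATION CODES:** 49K20, 49J52, 35J62.

## 1. INTRODUCTION

Throughout, $\Omega\subset R^n$ is a bounded Lipschitz domain with boundary $\Gamma$. A control $u\in L^2(\Omega)$ determines the state $y$ through

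$$-\sum_{i=1}^n (a_i(y_{x_i}))_{x_i}=u \ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}$$

The $a_i:R\to R$ are locally Lipschitz, and for some $m\ge2$ and $\omega,\eta,C>0$,

$$a_i(r)r\ge\omega|r|^m-C, \tag{1.2}$$

$$(a_i(r)-a_i(r'))(r-r')\ge\eta|r-r'|^2, \tag{1.3}$$

$$|\dot a_i(r)|\le C(|r|^{m-2}+1)\quad\text{a.e.} \tag{1.4}$$

The control problem is

$$(ocp)\qquad \min_{u\in L^2(\Omega)}J(y,u)=G(y)+\Phi(u).$$

Here $G,\Phi:L^2(\Omega)\to R$ are convex, $G$ is lower semicontinuous, and $\Phi$ is coercive and continuously Fréchet differentiable. Being finite, $G$ is locally Lipschitz. This is the setting of Gong and Fei [1], except that (1.2) is printed there with $+C$, which is impossible at $r=0$.

Their main result [1, Theorem 3.7] asserts the following for every solution $[\bar y,\bar u]$ of $(ocp)$. With $\bar p=\nabla\Phi(\bar u)$, there are $\bar q\in\partial G(\bar y)$ and measurable $\xi_i$ such that

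$$\sum_{i=1}^n(\xi_i\bar p_{x_i})_{x_i}=\bar q\ \text{ in }\Omega,\qquad \bar p=0\ \text{ on }\Gamma,\qquad \xi_i\in Da_i(\bar y_{x_i})\ \text{ a.e.}, \tag{1.5}$$

where $Da_i$ is Clarke's generalized gradient.

**This assertion cannot be proved at its stated strength, because it is false** (Theorem 4.2). The last step in [1] identifies the limit of a product of two sequences that converge only weakly. We give a short proof of (1.5), for all $n$ and $m$, under one additional hypothesis (Theorem 3.3):

> **(H)** There is a countable set $S\subset R$ such that, for each $i$ and a.e. $x\in\Omega$, either $\bar y_{x_i}(x)\in S$ or $a_i$ has a left and a right derivative at $\bar y_{x_i}(x)$.

Hypothesis (H) is automatic if each $a_i$ is piecewise $C^1$, or a difference of convex functions, or directionally differentiable outside a countable set. For arbitrary $a_i$, it holds whenever the images of Lebesgue measure under the $\bar y_{x_i}$ have no singular continuous part; take for $S$ their atoms. Theorem 5.2 gives a weaker conclusion under the hypotheses of [1] alone, and it yields (1.5) when $n=1$.

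Casas and Fernández treated smooth coefficients [2] and coefficients singular at the origin [3]. Clason, Nhu and Rösch [4] allowed a nonsmooth dependence on $y$, with a $C^1$ dependence on $\nabla y$. The argument of [1] follows the regularization method of Barbu and Tiba [5]. It smooths $a_i$ and $G$, differentiates the smoothed state map, solves approximate control problems and passes to the limit. Our proof of Theorem 3.3 needs none of these steps. It uses the idea, due to Mignot [6] and used for nonsmooth equations in [4, 7], that a dense set of control variations turns a first-order inequality into a multiplier rule. Sections 4 and 5 are not needed for that proof.

## 2. THE SOLUTION OF THE STATE EQUATION

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, and put

$$V=W_0^{1,m}(\Omega),\qquad m'=\frac m{m-1},\qquad E(y)=\sum_i\int_\Omega\int_0^{y_{x_i}}a_i(r)\,dr\,dx.$$

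The exponent $m/(m-2)$ means $\infty$ when $m=2$.

**LEMMA 2.1.** For $u\in L^2(\Omega)$, problem (1.1) has a unique weak solution $\Theta(u)\in V$, the minimizer of $E(y)-(u,y)$. The map $\Theta$ sends bounded sets to bounded sets of $V$ and is Lipschitz from $L^2$ to $H_0^1$. It sends weakly convergent sequences to strongly convergent sequences in $H_0^1$.

**PROOF.** By (1.2)–(1.4), $E$ is strictly convex and differentiable on $V$, and $E(y)\ge c\|y\|_V^m-C'$ with $c>0$. The direct method gives existence, uniqueness and boundedness. Subtracting two equations and using (1.3), we get $\eta\|\nabla(\Theta(u)-\Theta(u'))\|\le\|u-u'\|_{H^{-1}}$. Finally, $L^2$ is compactly embedded in $H^{-1}$. ∎

## 3. NECESSARY CONDITION UNDER (H)

Fix a solution $[\bar y,\bar u]$ of $(ocp)$ and put $\bar p=\nabla\Phi(\bar u)$. In one variable, Clarke's generalized gradient has the following form.

**DEFINITION 3.1.** $Da_i(r)$ is the closed interval whose endpoints are the lower and upper limits of $(a_i(r')-a_i(r''))/(r'-r'')$ as $r',r''\to r$.

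### 3.1 THE DIFFERENCE QUOTIENTS

Let $W=c_0(1+|\nabla\bar y|)^{m-2}\in L^{m/(m-2)}(\Omega)$, where $c_0=\max(1,\eta,2C)$. By (1.4), $a_i$ is $W(x)$-Lipschitz within distance $1$ of $\bar y_{x_i}(x)$. For a vector field $\zeta$ and $t>0$, define the field $b^t(\zeta)$ by

$$b_i^t(\zeta)=\frac{a_i(\bar y_{x_i}+t\zeta_i)-a_i(\bar y_{x_i})}{t}.$$

Let $Z$ be the space of vector fields $\zeta$ with $W\zeta\in L^\infty$.

**LEMMA 3.2.** Let $\varphi\in C_0^\infty(\Omega)$, $g\in C_0^\infty(R^n)^n$, $\zeta\in Z$ and $z^t=(\Theta(\bar u-t\operatorname{div}g)-\bar y)/t$. For small $t>0$,

$$\|z^t-\varphi\|\le c\left(\|\sqrt W(\nabla\varphi-\zeta)\|+\|g-b^t(\zeta)\|\right),$$

where $c$ depends only on $\eta$ and $\Omega$.

**PROOF.** Take $t$ so small that $t|\zeta|\le1$ and $t|\nabla\varphi|\le1$, and write $z=z^t$. Subtracting the two state equations and testing with $z-\varphi$ gives

$$\int_\Omega\big(b^t(\nabla z)-b^t(\zeta)\big)\cdot\nabla(z-\varphi)\,dx=\big(g-b^t(\zeta),\nabla(z-\varphi)\big).$$

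The $i$-th term of the integrand on the left is $\mu\pi$, where $\mu\ge\eta$ is a secant slope of $a_i$ and $\pi=(z_{x_i}-\zeta_i)(z_{x_i}-\varphi_{x_i})$. Put $d=\varphi_{x_i}-\zeta_i$. We always have $2\pi\ge(z_{x_i}-\varphi_{x_i})^2-d^2$. If $\pi<0$, then $z_{x_i}$ lies between $\zeta_i$ and $\varphi_{x_i}$, so that $\mu\le W$ and $\pi\ge-d^2/4$. Hence, for either sign of $\pi$,

$$\mu\pi\ge\eta\pi-\tfrac14Wd^2\ge\tfrac\eta2(z_{x_i}-\varphi_{x_i})^2-Wd^2.$$

Sum over $i$, integrate, and apply the inequalities of Young and Poincaré. ∎

### 3.2 THE ADJOINT INCLUSION

**THEOREM 3.3.** Assume (1.2)–(1.4), and let the solution $[\bar y,\bar u]$ of $(ocp)$ satisfy (H). Then $\bar p=\nabla\Phi(\bar u)\in H_0^1(\Omega)$, and (1.5) holds with some $\bar q\in\partial G(\bar y)$ and with $\xi_i\bar p_{x_i}\in L^{m'}(\Omega)$.

**PROOF. STEP 1. A first-order inequality.** By the Arzelà–Ascoli theorem and a diagonal argument, there is a sequence $t\downarrow0$ along which $(a_i(r+ts)-a_i(r))/t$ converges for all $i$, all $r\in S$ and all $s\in R$. By (H) and bounded convergence, along this sequence every $\zeta\in Z$ satisfies

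$$b^t(\zeta)\to b(\zeta)\ \text{ in }L^2,\qquad\text{where}\quad b_i(\zeta)\in Da_i(\bar y_{x_i})\,\zeta_i\ \text{ a.e.} \tag{3.1}$$

Let $L$ be a Lipschitz constant of $G$ near $\bar y$. By Lemma 3.2, $z^t$ is bounded in $L^2$. So for small $t$, optimality gives

$$0\le G(\bar y+t\varphi)-G(\bar y)+Lt\|z^t-\varphi\|+\Phi(\bar u-t\operatorname{div}g)-\Phi(\bar u).$$

Divide by $t$, apply Lemma 3.2, and let $t\to0$. With $c_1=cL$,

$$0\le G'(\bar y;\varphi)-(\bar p,\operatorname{div}g)+c_1\|\sqrt W(\nabla\varphi-\zeta)\|+c_1\|g-b(\zeta)\|.$$

For $\varphi=0$ and $\zeta=0$, this reads $(\bar p,\operatorname{div}g)\le c_1\|g\|$ for all $g\in C_0^\infty(R^n)^n$. Thus the extension of $\bar p$ by zero belongs to $H^1(R^n)$, and so $\bar p\in H_0^1(\Omega)$. Now integrate by parts and let $g\to b(\zeta)$ in $L^2$:

$$0\le G'(\bar y;\varphi)+(b(\zeta),\nabla\bar p)+c_1\|\sqrt W(\nabla\varphi-\zeta)\|\qquad(\varphi\in C_0^\infty(\Omega),\ \zeta\in Z). \tag{3.2}$$

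**STEP 2. Separation.** In the Hilbert space $L^2\times(L^2)^n\times(L^2)^n$, consider

$$\mathcal B=\{(q,\theta,f):\ q\in\partial G(\bar y),\ \ W\theta_i\in Da_i(\bar y_{x_i})\text{ a.e.},\ \ \|f\|\le c_1\},$$

$$\mathcal L=\big\{\big(\varphi,\ (W\zeta_i\bar p_{x_i})_i,\ \sqrt W(\nabla\varphi-\zeta)\big):\ \varphi\in C_0^\infty(\Omega),\ \zeta\in Z\big\}.$$

The set $\mathcal B$ is nonempty, closed, convex and bounded, and $\mathcal L$ is a linear subspace. Recall that $G'(\bar y;\varphi)=\max_{q\in\partial G(\bar y)}(q,\varphi)$. So (3.1) and (3.2) give $\max_{k\in\mathcal B}(k,l)\ge0$ for all $l\in\mathcal L$, and hence for all $l\in\overline{\mathcal L}$.

The orthogonal projection of $\mathcal B$ onto $\overline{\mathcal L}$ is convex and weakly compact. Its element $l_0$ of least norm satisfies $(k,-l_0)\le-\|l_0\|^2$ for all $k\in\mathcal B$, so $l_0=0$. Thus some $(\bar q,\theta,f)\in\mathcal B$ is orthogonal to $\mathcal L$. With $\xi_i=W\theta_i$, this means

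$$(\bar q,\varphi)+\sum_i\int_\Omega\xi_i\bar p_{x_i}\zeta_i\,dx+\int_\Omega\sqrt Wf\cdot(\nabla\varphi-\zeta)\,dx=0$$

for all $\varphi$ and $\zeta$. Taking $\varphi=0$ gives $\xi_i\bar p_{x_i}=\sqrt Wf_i$, which belongs to $L^{m'}$ by Hölder's inequality. Taking $\zeta=0$ then gives (1.5). ∎

## 4. A COUNTEREXAMPLE WITHOUT (H)

We arrange that the difference quotients $b^t$ form a fine oblique laminate, whose effective matrix is not diagonal. The computation for laminates is that of Murat and Tartar [8]. See Marchese and Schioppa [9] for the freedom that blow-ups of Lipschitz functions have on the support of a singular measure.

### 4.1 THE COEFFICIENTS AND THE STATE

Let $n=m=2$, and let $K\subset[0,1]$ be the middle-thirds Cantor set. Let $\chi$ be the Cantor function, extended by constants to $R$. Put

$$\lambda(r)=r+\chi(r),\qquad\kappa(t)=\log\log\log(16+1/t),$$

$$\gamma(r)=\int_0^r\cos\big(\lambda(\rho)\,\kappa(\operatorname{dist}(\rho,K))\big)\,d\rho,\qquad a_1(r)=2r+\gamma(r),\qquad a_2(r)=2r-\gamma(r).$$

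Then $a_i(0)=0$ and $1\le\dot a_i\le3$ a.e., so (1.2)–(1.4) hold. Moreover, $a_i$ is $C^1$ outside $K$. For each $N>0$, uniformly for $r\in K$ and $|e|\le N$,

$$\frac{\gamma(r+te)-\gamma(r)}t-e\cos(\lambda(r)\kappa(t))\to0\qquad(t\downarrow0). \tag{4.1}$$

To see this, note that the $t^3$-neighbourhood of $K$ has measure $O(t^{3(1-\log2/\log3)})=o(t)$. Every other point $\rho$ with $|\rho-r|\le Nt$ satisfies $t^3\le\operatorname{dist}(\rho,K)\le Nt$. Now $\kappa$ is decreasing, $\kappa(t^3)-\kappa(Nt)\to0$, and $\lambda$ is locally Hölder continuous. Hence $\lambda(\rho)\kappa(\operatorname{dist}(\rho,K))-\lambda(r)\kappa(t)\to0$ uniformly for such $\rho$, which proves (4.1).

The inverse $w=\lambda^{-1}$ is Lipschitz, with $w(s)=s$ for $s\le0$ and $w(s)>0$ for $s>0$. So $f(s)=\int_3^sw$ vanishes at $3$ and at a point $-\ell<0$, and it is negative in between. In the coordinates $s=x_1+x_2$ and $\tau=x_1-x_2$, let

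$$\Omega=\{-\ell<s<3,\ |\tau|<2\},\qquad\bar y=f(s)\psi(\tau),\qquad\psi(\tau)=1-\big(\max(|\tau|-1,0)\big)^2.$$

Then $\bar y=0$ on $\Gamma$ and $\nabla\bar y$ is Lipschitz. Hence $\bar y=\Theta(\bar u)$ for some $\bar u\in L^\infty(\Omega)$.

The set $\lambda(K)\subset[0,2]$ has measure $1$, because $\lambda$ translates each gap of $K$. Therefore

$$F=\{s\in\lambda(K),\ |\tau|\le1\}$$

is a compact subset of $\Omega$ of positive measure. On $F$ we have $\bar y_{x_1}=\bar y_{x_2}=w(s)\in K$.

Outside $F$ we have $\bar y_{x_i}\notin K$ a.e. This is clear for $|\tau|\le1$. For fixed $s$, the function $\bar y_{x_i}=w\psi\pm f\psi'$ is a nonconstant polynomial in $\tau$ on $(1,2)$ and on $(-2,-1)$, so the preimage of the null set $K$ is null. We may thus define

$$M=\frac18\begin{pmatrix}15&1\\1&15\end{pmatrix}\ \text{ on }F,\qquad M=\operatorname{diag}(\dot a_i(\bar y_{x_i}))\ \text{ on }\Omega\setminus F.$$

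**LEMMA 4.1.** Let $t_k=\|u_k-\bar u\|\to0$ with $t_k>0$. Put $z_k=(\Theta(u_k)-\bar y)/t_k$ and $\sigma_k=b^{t_k}(\nabla z_k)$. Along a subsequence, $z_k\rightharpoonup z$ in $H_0^1$ and $\sigma_k\rightharpoonup M\nabla z$ in $L^2$.

**PROOF.** The fields $e_k=\nabla z_k$ and $\sigma_k$ are bounded in $L^2$, and $\|\operatorname{div}\sigma_k\|=1$. Extract weak limits $z$ and $\sigma$. Below, $o(1)$ denotes a sequence that is bounded in $L^2$ and tends to $0$ in measure, hence weakly.

Outside $F$, differentiability gives $\sigma_k=Me_k+o(1)$, so $\sigma=M\nabla z$ there. For a vector $v$ write $v^\pm=v_1\pm v_2$, and let $c_k=\cos(\kappa(t_k)s)$. On $F$, (4.1) gives

$$\sigma_k^+=2e_k^++c_ke_k^-+o(1),\qquad\sigma_k^-=2e_k^-+c_ke_k^++o(1).$$

Eliminating $e_k^+$ from the second relation, we get

$$\sigma_k^-=\tfrac74e_k^--\tfrac14\cos(2\kappa(t_k)s)\,e_k^-+\tfrac12c_k\sigma_k^++o(1).$$

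Whenever $N_k\to\infty$, both $\cos(N_ks)e_k^-$ and $\cos(N_ks)\sigma_k^+$ tend weakly to $0$ in $L^2(\Omega)$. Indeed, let $\phi\in C_0^\infty(\Omega)$. Since $z_k\to z$ in $L^2$,

$$\int_\Omega\phi\cos(N_ks)\,e_k^-\,dx=-\int_\Omega z_k\cos(N_ks)(\nabla\phi)^-\,dx\to0.$$

Testing $\operatorname{div}\sigma_k$ with $\phi\sin(N_ks)/N_k$ gives $\int_\Omega\phi\cos(N_ks)\sigma_k^+dx=O(1/N_k)$.

Hence on $F$ we have $\sigma^+=2(\nabla z)^+$ and $\sigma^-=\frac74(\nabla z)^-$, that is, $\sigma=M\nabla z$. ∎

### 4.2 THE COST FUNCTIONAL

**THEOREM 4.2.** For the $\Omega,a_1,a_2$ above, there are a continuous linear $G$ and a convex, coercive $C^1$ function $\Phi$ such that $[\bar y,\bar u]$ is the unique solution of $(ocp)$ and (1.5) fails.

**PROOF. STEP 1. The choice of $G$.** The condition

$$\Big|\int_F\bar p_{x_1}dx\Big|>9\int_F|\bar p_{x_2}|\,dx \tag{4.2}$$

defines an open subset of $H_0^1(\Omega)$. This set contains every test function equal to $x_1$ near $F$. By the Lax–Milgram theorem and the density of $L^2$ in $H^{-1}$, it also contains a function $\bar p$ with $\bar q:=\operatorname{div}(M\nabla\bar p)\in L^2(\Omega)$. Put $G(y)=(\bar q,y)$.

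**STEP 2. The choice of $\Phi$.** Let $Q(u)=(\bar q,\Theta(u)-\bar y)+(\bar p,u-\bar u)$. Along the subsequence of Lemma 4.1,

$$Q(u_k)/t_k=(\bar q,z_k)+(\sigma_k,\nabla\bar p)\to(\bar q,z)+(M\nabla z,\nabla\bar p)=0.$$

Thus $Q(u)=o(\|u-\bar u\|)$. Since $Q$ is also Lipschitz, there is a continuous nondecreasing function $\delta$ with $\delta(0)=0$ and $|Q(u)|\le\|u-\bar u\|\,\delta(\|u-\bar u\|)$ for all $u$. Set

$$\Phi(u)=(\bar p,u)+\|u-\bar u\|^2+\int_0^{2\|u-\bar u\|}\delta(r)\,dr.$$

This function is convex, coercive and $C^1$, and $\nabla\Phi(\bar u)=\bar p$. The integral is at least $|Q(u)|$, so $J(\Theta(u),u)-J(\bar y,\bar u)\ge\|u-\bar u\|^2$.

**STEP 3. The failure of (1.5).** Here $\partial G(\bar y)=\{\bar q\}$. Suppose that (1.5) holds. Then $1\le\xi_i\le3$, and $\operatorname{diag}(\xi_i)=M$ a.e. outside $F$. Subtract the equation $\operatorname{div}(M\nabla\bar p)=\bar q$ from (1.5), and use a test function equal to $x_2$ near $F$. This gives

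$$\int_F\Big(\xi_2-\frac{15}8\Big)\bar p_{x_2}dx=\frac18\int_F\bar p_{x_1}dx.$$

Since $|\xi_2-\frac{15}8|\le\frac98$, this contradicts (4.2). ∎

## 5. NECESSARY CONDITION WITHOUT (H)

We return to the general setting, with a solution $[\bar y,\bar u]$ and $\bar p=\nabla\Phi(\bar u)$. Write $Da_i(\bar y_{x_i})=[\alpha_i,\beta_i]$, $\alpha=\operatorname{diag}(\alpha_i)$ and $\beta=\operatorname{diag}(\beta_i)$. For a matrix $B$, write $B[v]=Bv\cdot v$.

We penalize the state equation by its energy gap, a known device in bilevel programming [10] and optimal control [11]. The term $\frac12\|u-\bar u\|^2$ below is Barbu's, and it also appears in [1]. The limit passage uses the truncation method of Boccardo and Murat [12].

### 5.1 THE PENALIZATION OF (ocp)

**LEMMA 5.1.** Along a sequence $\epsilon\downarrow0$, there are $p_\epsilon\in V$, $q_\epsilon\in L^2$ and diagonal matrix fields $\mu_\epsilon\ge\eta I$, bounded in $L^{m/(m-2)}$, such that

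$$\operatorname{div}(\mu_\epsilon\nabla p_\epsilon)=q_\epsilon,\qquad p_\epsilon\to\bar p\ \text{ in }L^2,\qquad q_\epsilon\rightharpoonup\bar q\in\partial G(\bar y)\ \text{ in }L^2,$$

and $\operatorname{dist}(\mu_{\epsilon,i},[\alpha_i,\beta_i])\to0$ a.e.

**PROOF.** Let $E^*(u)=\max_{y\in V}\{(u,y)-E(y)\}$. This function is convex and nonnegative. It has the continuous subgradient $\Theta$, so it is $C^1$ on $L^2$ with gradient $\Theta$. By (1.3),

$$\Delta(y,u):=E(y)-(u,y)+E^*(u)\ge\tfrac\eta2\|\nabla(y-\Theta(u))\|^2.$$

For $0<\epsilon\le1$, consider on $V\times L^2$ the weakly lower semicontinuous functional

$$J_\epsilon(y,u)=G(y)+\Phi(u)+\tfrac12\|u-\bar u\|^2+\Delta(y,u)/\epsilon.$$

The functions $G$ and $\Phi$ have affine minorants, and $\|y\|\le C'(1+\|u\|+\Delta^{1/2})$. So on the set $\{J_\epsilon\le J(\bar y,\bar u)\}$, which contains $(\bar y,\bar u)$, both $\|u\|$ and $\Delta/\epsilon$ are bounded independently of $\epsilon$. The same is true of $\|y\|_V$, since $E(y)-(u,y)\le\Delta$. Hence $J_\epsilon$ has a minimizer $(y_\epsilon,u_\epsilon)$.

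Put $\hat y_\epsilon=\Theta(u_\epsilon)$. Along a subsequence, $u_\epsilon$ converges weakly, and $y_\epsilon$ and $\hat y_\epsilon$ converge in $H_0^1$ to a common limit. From $J_\epsilon(y_\epsilon,u_\epsilon)\le J(\bar y,\bar u)\le J(\hat y_\epsilon,u_\epsilon)$ we get

$$\tfrac12\|u_\epsilon-\bar u\|^2\le G(\hat y_\epsilon)-G(y_\epsilon)\to0.$$

So the common limit is $\bar y$, and we may assume that both gradients converge a.e.

Stationarity in $u$ gives

$$p_\epsilon:=(y_\epsilon-\hat y_\epsilon)/\epsilon=\nabla\Phi(u_\epsilon)+u_\epsilon-\bar u\to\bar p.$$

Minimality in $y$, which is a convex problem, gives $q_\epsilon\in\partial G(y_\epsilon)$ with $E'(y_\epsilon)-u_\epsilon=-\epsilon q_\epsilon$. Since $u_\epsilon=E'(\hat y_\epsilon)$, this is the equation $\operatorname{div}(\mu_\epsilon\nabla p_\epsilon)=q_\epsilon$. Here $\mu_{\epsilon,i}$ is the secant slope of $a_i$ between $(y_\epsilon)_{x_i}$ and $(\hat y_\epsilon)_{x_i}$, or $\alpha_i$ where these coincide.

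The properties of $\mu_\epsilon$ follow from (1.3), (1.4) and Definition 3.1. The $q_\epsilon$ are bounded, and their weak cluster points lie in $\partial G(\bar y)$. ∎

### 5.2 THE ADJOINT EQUATION

**THEOREM 5.2.** Assume (1.2)–(1.4), and let $[\bar y,\bar u]$ be any solution of $(ocp)$. Then $\bar p=\nabla\Phi(\bar u)\in H_0^1(\Omega)$. There are $\bar q\in\partial G(\bar y)$ and a measurable symmetric matrix field $M$ such that

$$\alpha\le M\le\beta\ \text{ a.e.},\qquad M\nabla\bar p\in L^{m'},\qquad\operatorname{div}(M\nabla\bar p)=\bar q.$$

If at a.e. point at most one of the intervals $[\alpha_i,\beta_i]$ is nondegenerate, in particular if $n=1$, then (1.5) holds.

**PROOF. STEP 1. Weak limits.** Put $k_\epsilon=\nabla p_\epsilon$ and $h_\epsilon=\mu_\epsilon k_\epsilon$. Testing with $p_\epsilon$ bounds $\int_\Omega\mu_\epsilon[k_\epsilon]\,dx$. Hence $p_\epsilon\rightharpoonup\bar p$ in $H_0^1$. By Hölder's inequality $h_\epsilon$ is bounded in $L^{m'}$, so we may assume $h_\epsilon\rightharpoonup h$. Then $\operatorname{div}h=\bar q$.

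**STEP 2. Truncation.** A Sobolev function coincides with a Lipschitz function outside a set of arbitrarily small measure [13, §6.6.3]. Let $\psi$ be such a Lipschitz function for $\bar p$, and put $F=\{\psi=\bar p\}$ and $P=\nabla\psi$. Then $P=\nabla\bar p$ a.e. on $F$. Define

$$\delta_\epsilon=\epsilon+\|p_\epsilon-\bar p\|^{1/2},\qquad F_\epsilon=\{|p_\epsilon-\psi|<\delta_\epsilon\}.$$

By Chebyshev's inequality, $1_{F_\epsilon}\to1_F$ in measure. Let $0\le\phi\in C_0^\infty(\Omega)$, and test the equation with $\phi$ times the truncation of $p_\epsilon-\psi$ at $\pm\delta_\epsilon$. This gives

$$\int_{F_\epsilon}\phi\,h_\epsilon\cdot(k_\epsilon-P)\,dx=O(\delta_\epsilon)\to0. \tag{5.1}$$

**STEP 3. A pointwise inequality.** Fix $N>0$. Taking minima and maxima of diagonal entries, set

$$\nu=\min(\alpha,N),\qquad\nu_\epsilon=\min(\nu,\mu_\epsilon),\qquad\beta_\epsilon=\max(\beta,\mu_\epsilon).$$

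Then $\nu_\epsilon\to\nu$ boundedly a.e., and $\beta_\epsilon\to\beta$ in $L^1$. For $v\in R^n$,

$$\begin{aligned}0&\le(\mu_\epsilon-\nu_\epsilon)[k_\epsilon-v]+\nu_\epsilon[k_\epsilon-P]\\&\le h_\epsilon\cdot(k_\epsilon-P)+h_\epsilon\cdot(P-2v)+\beta_\epsilon[v]+\nu_\epsilon(v-P)\cdot(2k_\epsilon-P-v).\end{aligned}$$

Multiply by $\phi1_{F_\epsilon}$ and integrate. The first term on the last line tends to $0$ by (5.1). The others are affine in $(h_\epsilon,k_\epsilon)$ with strongly convergent coefficients, so they pass to the limit. Since $\phi$ is arbitrary,

$$h\cdot(\nabla\bar p-2v)+\beta[v]-\nu[\nabla\bar p-v]\ge0\quad\text{a.e. on }F.$$

Let $N\to\infty$, let $F$ exhaust $\Omega$, and let $v$ run through a countable dense set. With $f=h-\alpha\nabla\bar p$, we obtain, at a.e. point and for all $v$,

$$f\cdot\nabla\bar p-2f\cdot v+(\beta-\alpha)[v]\ge0.$$

It follows that $f\cdot\nabla\bar p\ge0$ and $(f\cdot v)^2\le(f\cdot\nabla\bar p)\,(\beta-\alpha)[v]$.

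Where $f\cdot\nabla\bar p>0$, set $M=\alpha+f\otimes f/(f\cdot\nabla\bar p)$. Elsewhere $f=0$, and we set $M=\alpha$. Then $\alpha\le M\le\beta$ and $M\nabla\bar p=h$.

Finally, if $\beta-\alpha$ has at most one nonzero entry, then $0\le M-\alpha\le\beta-\alpha$ forces $M$ to be diagonal. This gives (1.5). ∎

## REFERENCES

[1] GONG, L. and FEI, P., Optimal control of nonsmooth system governed by quasi-linear elliptic equations, *Internat. J. Math. & Math. Sci.*, **20** (1997), 339–346.

[2] CASAS, E. and FERNÁNDEZ, L.A., Distributed control of systems governed by a general class of quasilinear elliptic equations, *J. Differential Equations*, **104** (1993), 20–47.

[3] CASAS, E. and FERNÁNDEZ, L.A., Optimal control of quasilinear elliptic equations with non differentiable coefficients at the origin, *Rev. Mat. Univ. Complut. Madrid*, **4** (1991), 227–250.

[4] CLASON, C., NHU, V.H. and RÖSCH, A., Optimal control of a non-smooth quasilinear elliptic equation, *Math. Control Relat. Fields*, **11** (2021), 521–554.

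[5] TIBA, D., *Optimal Control of Nonsmooth Distributed Parameter Systems*, Lecture Notes in Mathematics, **1459**, Springer, 1990.

[6] MIGNOT, F., Contrôle dans les inéquations variationelles elliptiques, *J. Functional Analysis*, **22** (1976), 130–185.

[7] CHRISTOF, C., CLASON, C., MEYER, C. and WALTHER, S., Optimal control of a non-smooth semilinear elliptic equation, *Math. Control Relat. Fields*, **8** (2018), 247–276.

[8] MURAT, F. and TARTAR, L., H-convergence, in *Topics in the Mathematical Modelling of Composite Materials*, Birkhäuser, 1997, 21–43.

[9] MARCHESE, A. and SCHIOPPA, A., Lipschitz functions with prescribed blowups at many points, arXiv:1612.05280.

[10] YE, J.J. and ZHU, D.L., Optimality conditions for bilevel programming problems, *Optimization*, **33** (1995), 9–27.

[11] PORTINALE, L. and STEFANELLI, U., Penalization via global functionals of optimal-control problems for dissipative evolution, arXiv:1910.10050.

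[12] BOCCARDO, L. and MURAT, F., Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations, *Nonlinear Anal.*, **19** (1992), 581–597.

[13] EVANS, L.C. and GARIEPY, R.F., *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.
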